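\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\x}{_{\mathsf{x}}}
\newcommand{\y}{_{\mathsf{y}}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Short Proof of Near-Optimal Matvec Complexity\\ for Matrix Games}
\author{Claude}
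\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the number of matrix-vector products (matvecs) needed to find an $\epsilon$-approximate equilibrium of a bilinear game with payoff matrix $A\in\R^{m\times n}$. Karmarkar, O'Carroll, and Sidford proved that $\tilde O(\epsilon^{-2/3})$ matvecs suffice, deterministically, for $\ell_1$-$\ell_1$ (zero-sum) games and for $\ell_2$-$\ell_1$ games. We give a short, self-contained proof of both results. The algorithm is a single loop of optimistic follow-the-regularized-leader with one matvec per iteration. It predicts with the minimum-norm matrix consistent with past queries, and it penalizes each simplex coordinate by the logarithm of its running maximum. The resulting bounds are $O(\epsilon^{-2/3}\log^{4/3}(2mn))$ and $O(\epsilon^{-2/3}\log^{4/3}(2m))$ respectively, with no factor of $\log(1/\epsilon)$.
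\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the query complexity of the \emph{matrix game} $\min_{x\in\cX}\max_{y\in\cY}y^\top Ax$, where $A\in\R^{m\times n}$. The goal is an \emph{$\epsilon$-solution}, meaning a pair $(x,y)\in\cX\times\cY$ with
\[
\gap(x,y)\defeq\max_{y'\in\cY}y'^\top Ax-\min_{x'\in\cX}y^\top Ax'\le\epsilon .
\]
Write $\Delta^k$ for the probability simplex and $\B^k$ for the Euclidean unit ball in $\R^k$. We treat two classes of games.
\begin{itemize}
\item \emph{$\ell_1$-$\ell_1$ games} (zero-sum games) have $\cX=\Delta^n$, $\cY=\Delta^m$, and all entries of $A$ in $[-1,1]$.
\item \emph{$\ell_2$-$\ell_1$ games} (which model hard-margin linear classification) have $\cX=\B^n$, $\cY=\Delta^m$, and all rows of $A$ in $\B^n$.
\end{itemize}
An algorithm learns about $A$ only through \emph{matvecs}: it submits $(x,y)\in\cX\times\cY$ and receives $A^\top y$ and $Ax$.

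The classical methods of Nemirovski \cite{Nem04} and Nesterov \cite{Nes05} use $\tilde O(\epsilon^{-1})$ matvecs.\footnote{A tilde suppresses factors polylogarithmic in $m$, $n$, and $1/\epsilon$. Logarithms are natural.} Karmarkar, O'Carroll, and Sidford first lowered this exponent in \cite{KOS25}, and then reached $\tilde O(\epsilon^{-2/3})$ for both classes in \cite[Theorems 1.1 and 1.2]{KOS26}. Theirs is the only proof of this bound that we know of. It runs to dozens of pages and coordinates an outer loop, a search procedure, an inner solver, and a hierarchy of matrix approximations. This raises a question:
\begin{center}
\emph{Can one loop and one approximation of $A$ achieve the same bound?}
\end{center}

\paragraph{Our results.}
They can. We reprove both main theorems of \cite{KOS26}, in the same oracle model and with explicit logarithmic factors (see Table~\ref{tab:bounds}).

\begin{theorem}\label{thm:l1}
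For every $\epsilon\in(0,1]$, an $\epsilon$-solution of an $\ell_1$-$\ell_1$ game can be found deterministically using $O(\epsilon^{-2/3}\log^{4/3}(2mn))$ matvecs.
\end{theorem}

\begin{theorem}\label{thm:l2}
For every $\epsilon\in(0,1]$, an $\epsilon$-solution of an $\ell_2$-$\ell_1$ game can be found deterministically using $O(\epsilon^{-2/3}\log^{4/3}(2m))$ matvecs.
\end{theorem}

The proof consists of two telescoping sums and a short induction. Beyond elementary convexity it uses only the minimax theorem, which shows that a step of the algorithm exists. As in \cite{KOS26}, only matvecs are counted, and convex or convex-concave problems with explicitly known data are solved exactly at no charge. We make no claim about running time.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Reference & $\ell_1$-$\ell_1$ & $\ell_2$-$\ell_1$\\
\midrule
First-order methods \cite{Nem04,Nes05,RS13} & $\tilde O(\epsilon^{-1})$ & $\tilde O(\epsilon^{-1})$\\
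Karmarkar et al.\ \cite{KOS25} & $\tilde O(\epsilon^{-8/9})$ & $\tilde O(\epsilon^{-7/9})$\\
Karmarkar et al.\ \cite{KOS26} & $\tilde O(\epsilon^{-2/3})$ & $\tilde O(\epsilon^{-2/3})$\\
This paper & $O(\epsilon^{-2/3}\log^{4/3}(2mn))$ & $O(\epsilon^{-2/3}\log^{4/3}(2m))$\\
\midrule
Deterministic lower bounds \cite{KS25} & $\tilde\Omega(\epsilon^{-2/3})$ & $\tilde\Omega(\epsilon^{-2/3})$\\
\bottomrule
\end{tabular}
\caption{Number of matvecs for finding an $\epsilon$-solution.}\label{tab:bounds}
\end{table}

\paragraph{Lower bounds.}
Kornowski and Shamir \cite{KS25} showed that the exponent $2/3$ is optimal for deterministic algorithms. A recent preprint of Wu and Fang \cite{WF26} reports the same for randomized algorithms.

\paragraph{Techniques.}
Most of our ingredients have appeared before. From \cite{KOS25,KOS26} we take the plan of keeping an explicit model of $A$ and charging its errors to a weighted Frobenius norm. The base method is optimistic follow-the-regularized-leader (FTRL) \cite{RS13}, with a prediction that depends on the point being chosen, as in \cite{JM22}. Step sizes inversely proportional to the movement are due to Monteiro and Svaiter \cite{MS10}, and a version of them drives \cite{KOS25,KOS26}. Our model is a relative of the least-change secant updates of quasi-Newton methods \cite{Bro65,DS79}. Jiang and Mokhtari \cite{JM24} earlier combined a Jacobian model learned in Frobenius norm with extragradient steps, in Euclidean geometry.

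The simplification comes from a penalty on the running maximum of the iterates. Gaining negative regret whenever a coordinate sets a record is a known device in online learning, where it is implemented by increasing learning rates \cite{ALNS17} or by linear biases \cite{FGMZ20,ZAK22}. We use this device to keep \emph{all} iterates below one vector of logarithmic mass, so that a single model serves for the whole run. We have not seen this use elsewhere.

\paragraph{Paper organization.}
Section~\ref{sec:prelim} sets up notation and two elementary lemmas. Section~\ref{sec:overview} is an informal overview on which the proofs do not depend. Section~\ref{sec:method} states and analyzes the algorithm, and Section~\ref{sec:main} deduces the theorems.

\section{Preliminaries}\label{sec:prelim}

\paragraph{General notation.}
Let $[k]\defeq\{1,\dots,k\}$, $d\defeq n+m$, and $\cZ\defeq\cX\times\cY\subset\R^d$. The $i$-th entry of a vector $z$ is $[z]_i$. Inequalities, logarithms, and the maximum $z\vee z'$ of vectors are taken entrywise. In an $\ell_2$-$\ell_1$ game the first $n$ coordinates are \emph{ball coordinates}. All other coordinates, in either class, are \emph{simplex coordinates}. Put $N\defeq mn$ for $\ell_1$-$\ell_1$ games, $N\defeq m$ for $\ell_2$-$\ell_1$ games, and
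\[
L\defeq 2\log N+4 .
\]

\paragraph{Skew-symmetric form.}
For $B\in\R^{m\times n}$ let $G_B\defeq\left(\begin{smallmatrix}0&-B^\top\\ B&0\end{smallmatrix}\right)$, and let $G\defeq G_A$. A matvec at $z\in\cZ$ reveals $Gz$, and
\begin{equation}\label{eq:gap}
\ip{Gz}{z}=0,\qquad \gap(z)=\max_{u\in\cZ}\ip{Gz}{u}\ge0 .
\end{equation}
Let $\cK$ be the set of all $G_B$ such that $B$ obeys the normalization of the class at hand (entries in $[-1,1]$, or rows in $\B^n$). This set is compact, convex, and symmetric about $0$, and it contains $G$.

\paragraph{Weighted norms.}
The following definition lets us treat both classes together.

\begin{definition}[Weights]
A \emph{weight} is a vector $w\in(0,1]^d$ that equals $1$ on all ball coordinates. Its \emph{mass} is $|w|\defeq\sum_{i}[w]_i$ for $\ell_1$-$\ell_1$ games and $|w|\defeq1+\sum_{i>n}[w]_i$ for $\ell_2$-$\ell_1$ games. For $v\in\R^d$ and $M\in\R^{d\times d}$, let
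\[
\norm{v}_{1/w}^2\defeq\sum_i\frac{[v]_i^2}{[w]_i},\qquad
\norm{M}_w^2\defeq\sum_{i,j}[w]_i[w]_jM_{ij}^2 .
\]
\end{definition}

If $w$ is a weight and $z\in\cZ$, then $w\vee z$ is a weight and $|w\vee z|\le|w|+2$. Increasing $w$ can only decrease $\norm{v}_{1/w}$ and increase $\norm{M}_w$. By Cauchy--Schwarz over the pairs $(i,j)$,
\begin{equation}\label{eq:cs}
\ip{Mv}{v'}\le\norm{M}_w\norm{v}_{1/w}\norm{v'}_{1/w}.
\end{equation}
The bounds on the entries or rows of $A$ enter the proof through the next lemma.

\begin{lemma}[Mass controls the matrix norm]\label{lem:mass}
For $M\in\cK$ and weights $w\le w'$,
\[
\norm{M}_w^2\le|w|^2\qquad\text{and}\qquad\norm{M}_{w'}^2-\norm{M}_w^2\le|w'|^2-|w|^2 .
\]
\end{lemma}
\begin{proof}
For $\ell_1$-$\ell_1$ games, each left side is a nonnegative combination of the numbers $M_{ij}^2\le1$, and its coefficients sum to the right side. For $\ell_2$-$\ell_1$ games, $\norm{G_B}_w^2=2\sum_{i\in[m]}[w]_{n+i}\norm{B_{i,:}}_2^2$. The left sides are therefore at most $2(|w|-1)$ and $2(|w'|-|w|)$, which suffices because $|w'|\ge|w|\ge1$.
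\end{proof}

\paragraph{The regularizer.}
With $0\log0\defeq0$, define on $\cZ$ the usual regularizer
\[
r(z)\defeq\sum_{i\text{ simplex}}[z]_i\log[z]_i+\frac12\sum_{i\text{ ball}}[z]_i^2 .
\]
It is continuous, strictly convex, and at most $1/2$. Its minimizer $z_0$ is uniform on each simplex and zero on the ball, and $r(z_0)=-\log N$.

\begin{lemma}[Strong convexity below a weight]\label{lem:convex}
Let $\theta\in\R^d$, and let $z$ maximize $\phi(v)\defeq\ip{\theta}{v}-r(v)$ over $\cZ$. For every $z'\in\cZ$ and every weight $w\ge z\vee z'$, we have $\phi(z')\le\phi(z)-\frac12\norm{z'-z}_{1/w}^2$.
\end{lemma}
\begin{proof}
On $(0,[w]_i]$ the second derivative of $\xi\log\xi$ is at least $1/[w]_i$, and $[w]_i=1$ on ball coordinates. So $r$ is $1$-strongly convex with respect to $\norm{\cdot}_{1/w}$ on the segment from $z$ to $z'$. For $\lambda\in(0,1)$, this gives
\[
\phi(z)\ge\phi((1-\lambda)z+\lambda z')\ge(1-\lambda)\phi(z)+\lambda\phi(z')+\tfrac12\lambda(1-\lambda)\norm{z'-z}_{1/w}^2 .
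\]
Subtract $(1-\lambda)\phi(z)$, divide by $\lambda$, and let $\lambda\to0$.
\end{proof}

\section{Technical overview}\label{sec:overview}

\subsection{The approach of \texorpdfstring{\cite{KOS26}}{Karmarkar et al.}}

The starting point of \cite{KOS25,KOS26} is that $A$ has Frobenius norm at most $1$ once it is rescaled by the local norm at a point of $\cZ$. Near that point, few corrections produce a good model of $A$. The difficulty is that the rescaling changes as the iterates move. In \cite{KOS26}, a bisection search confines each subproblem to a region where the local norm is stable. The rescaled matrix is written as a sum of dyadic differences, each with its own model, and a proximal method with several centers keeps these differences small.

\subsection{Technique 1: Minimum-norm models}

Lemma~\ref{lem:convex} needs only an \emph{upper bound} on the points involved. We therefore measure everything using the running maximum $w_t=w_{t-1}\vee z_t$ of the iterates. Our model $M_t$ is the matrix in $\cK$ of least $\norm{\cdot}_{w_t}$-norm that agrees with the queries so far. Over time the norm grows and the set of consistent matrices shrinks, and both effects push $\norm{M_t}_{w_t}$ upward. As a result, the squared changes of the model sum to $O(|w_T|^2)$ (Lemma~\ref{lem:model}).

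\subsection{Technique 2: Penalizing the running maximum}

It remains to keep the mass $|w_T|$ small. The usual bound on the sum of squared movements gives only $\tilde O(\sqrt T)$. To do better, we subtract $\log w_t$ from the cumulative payoff vector. On a simplex, this divides each multiplicative weight by the largest probability that its coordinate has had. The penalty costs only $\log N$ in regret, because $-\log N\le\ip{\log w_t}{u}\le0$ for all $u\in\cZ$. In return, when a coordinate raises its record from $a$ to $b$, the regret bound drops by $b\log(b/a)\ge b-a$. The mass therefore appears as a negative term in the regret bound (Lemma~\ref{lem:regret}). By \eqref{eq:gap} the two players' total regret is nonnegative, so the mass cannot be large.

\subsection{Putting it all together}

With step size $\eta_t$, the prediction error in iteration $t$ is $\eta_t(M_t-M_{t-1})(z_t-z_{t-1})$. We take $\eta_t$ inversely proportional to the movement $\delta_t=\norm{z_t-z_{t-1}}_{1/w_t}$, so that the error is controlled by the change in the model alone. The two techniques then bound the regret, the mass, and $\sum_t\delta_t^2$ by $O(L)$. Up to logarithms, a typical iteration has $\delta_t\lesssim T^{-1/2}$ and $\eta_t\gtrsim T^{1/2}$. The gap is the regret divided by $\sum_t\eta_t$, which gives the rate $T^{-3/2}$.

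\section{Optimistic FTRL with a running-maximum penalty}\label{sec:method}

Algorithm~\ref{alg:main} is the entire method. Section~\ref{sec:impl} shows that its steps are well defined, and Section~\ref{sec:analysis} proves the two inequalities behind its guarantee.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Optimistic FTRL with a running-maximum penalty}\label{alg:main}
\KwIn{Number of matvecs $T\ge1$}
$c\gets1/(9\sqrt L)$, \ $s_0\gets0$, \ $z_0\gets\argmin_{z\in\cZ}r(z)$\;
$w_0\gets$ the weight that agrees with $z_0$ on the simplex coordinates\tcp*{$|w_0|=2$}
\For{$t=1,\dots,T$}{
Query $Gz_{t-1}$\;
$M_{t-1}\gets\argmin\{\norm{M}_{w_{t-1}}: M\in\cK,\ Mz_j=Gz_j\text{ for }0\le j\le t-1\}$\label{line:model}\;
Find $z_t\in\cZ$ and $\eta_t>0$ that satisfy \eqref{eq:step} and \eqref{eq:size}, with $w_t,s_t,\delta_t$ as in \eqref{eq:state}\label{line:step}\;
}
\Return{$\bar z\defeq s_T/\sum_{t\in[T]}\eta_t$}
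\end{algorithm}

Line~\ref{line:step} is an implicit step, given by the equations
\begin{gather}
w_t\defeq w_{t-1}\vee z_t,\qquad s_t\defeq s_{t-1}+\eta_tz_t,\qquad\delta_t\defeq\norm{z_t-z_{t-1}}_{1/w_t},\label{eq:state}\\
z_t=\argmax_{v\in\cZ}\ \ip{M_{t-1}s_t-\log w_t}{v}-r(v),\label{eq:step}\\
\eta_t\sqrt{\delta_t^2+1/T}=c.\label{eq:size}
\end{gather}

\subsection{Implementing an iteration}\label{sec:impl}

Line~\ref{line:model} minimizes a Euclidean norm over a known compact convex set, which contains $G$. It thus has a unique solution. Line~\ref{line:step} reduces to a one-parameter family of explicit convex-concave problems.

\begin{lemma}[The step exists]\label{lem:exists}
Equations \eqref{eq:state}--\eqref{eq:size} have a solution, and one can be selected deterministically without any matvec.
\end{lemma}
\begin{proof}
Write $M_{t-1}=G_B$ and $s_{t-1}=(s\x,s\y)$. The function $b(z)\defeq\sum_i\int_0^{[z]_i}\log\max\{[w_{t-1}]_i,\xi\}\,d\xi$ is convex and differentiable, with $\nabla b(z)=\log(w_{t-1}\vee z)$. Split the separable function $r+b$ as $\psi\x(x)+\psi\y(y)$, and for $\eta\ge0$ consider
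\[
\min_{x\in\cX}\max_{y\in\cY}\ \eta\,y^\top Bx+y^\top Bs\x+s\y^\top Bx+\psi\x(x)-\psi\y(y).
\]
A continuous convex-concave function on a product of compact convex sets has a saddle point \cite{Sio58}. Here the saddle point $z(\eta)$ is unique, since $\psi\x$ and $\psi\y$ are strictly convex. It is continuous in $\eta$, since $\cZ$ is compact and limits of saddle points are saddle points.

Try $(z_t,\eta_t)=(z(\eta),\eta)$ in \eqref{eq:state}. The saddle point property says that $z_t$ maximizes $\ip{M_{t-1}s_t}{v}-b(v)-r(v)$ over $v\in\cZ$. Linearizing $b$ at $z_t$ preserves concavity and the directional derivatives at $z_t$, so \eqref{eq:step} holds for every $\eta$. The left side of \eqref{eq:size} is continuous in $\eta$, vanishes at $\eta=0$, and is at least $c$ at $\eta=c\sqrt T$. Take the least $\eta$ at which it equals $c$.
\end{proof}

\subsection{Analysis}\label{sec:analysis}

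\paragraph{Assumptions.}
Throughout Section~\ref{sec:analysis}, fix $k\in[T]$ and $u\in\cZ$. Stop the algorithm after iteration $k$ and append $u$ as a fictitious last iterate. That is, in this subsection only,
\[
z_{k+1}\defeq u,\qquad w_{k+1}\defeq w_k\vee u,\qquad\delta_{k+1}\defeq\norm{u-z_k}_{1/w_{k+1}}.
\]
Define $M_k$ by the formula in Line~\ref{line:model}, and let $D_t\defeq M_t-M_{t-1}$ for $t\in[k]$.

\medskip
We first bound the total change in the model.

\begin{lemma}[Model movement bound]\label{lem:model}
$\sum_{t\in[k]}\norm{D_t}_{w_{t+1}}^2\le9|w_{k+1}|^2$.
\end{lemma}
\begin{proof}
In the Euclidean norm $\norm{\cdot}_{w_{t-1}}$, the matrix $M_{t-1}$ is the projection of $0$ onto a convex set that contains $M_t$. The Pythagorean inequality for projections and $w_{t-1}\le w_t$ give
\[
\norm{M_{t-1}}_{w_{t-1}}^2+\norm{D_t}_{w_{t-1}}^2\le\norm{M_t}_{w_{t-1}}^2\le\norm{M_t}_{w_t}^2 .
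\]
Applying Lemma~\ref{lem:mass} to $D_t/2\in\cK$ and the weights $w_{t-1}\le w_{t+1}$, we get
\[
\norm{D_t}_{w_{t+1}}^2\le\norm{M_t}_{w_t}^2-\norm{M_{t-1}}_{w_{t-1}}^2+4\bigl(|w_{t+1}|^2-|w_{t-1}|^2\bigr).
\]
The sum over $t\in[k]$ telescopes to at most $\norm{M_k}_{w_k}^2+4|w_k|^2+4|w_{k+1}|^2$. By Lemma~\ref{lem:mass}, this is at most $9|w_{k+1}|^2$.
\end{proof}

Next is the regret bound for optimistic FTRL, with an extra term $|w_k|$ supplied by the penalty.

\begin{lemma}[Regret bound]\label{lem:regret}
$\displaystyle\ip{Gs_k}{u}+|w_k|+\frac14\sum_{t\in[k]}\delta_t^2\le L+c^2\sum_{t\in[k]}\norm{D_t}_{w_{t+1}}^2$.
\end{lemma}
\begin{proof}
For $0\le t\le k$, let $h_t(v)\defeq\ip{Gs_t-\log w_t}{v}-r(v)$. On $\cZ$ we have $h_0=\log N-r$, which is maximized at $z_0$. So Lemma~\ref{lem:convex} gives
\begin{equation}\label{eq:start}
h_0(z_1)\le2\log N-\tfrac12\delta_1^2 .
\end{equation}
Now let $t\in[k]$. Since $\ip{Gz_t}{z_t}=0$,
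\begin{equation}\label{eq:penalty}
h_t(z_t)-h_{t-1}(z_t)=-\sum_i[z_t]_i\log\frac{[w_t]_i}{[w_{t-1}]_i}\le|w_{t-1}|-|w_t| .
\end{equation}
The inequality holds because $[z_t]_i=[w_t]_i$ on every coordinate where the weight changes, and $b\log(b/a)\ge b-a$ for $a,b>0$.

The matrix $M_{t-1}$ agrees with $G$ on $z_0,\dots,z_{t-1}$, and hence on $s_{t-1}$. The matrix $M_t$ agrees with $G$ on $z_{t-1}$ and $z_t$. The prediction error is therefore
\[
e_t\defeq(G-M_{t-1})s_t=\eta_t(G-M_{t-1})(z_t-z_{t-1})=\eta_tD_t(z_t-z_{t-1}).
\]
By \eqref{eq:step}, $z_t$ maximizes $h_t(v)-\ip{e_t}{v}$ over $\cZ$. Thus
\begin{equation}\label{eq:move}
\begin{aligned}
h_t(z_{t+1})-h_t(z_t)
&\overset{(i)}{\le}\ip{e_t}{z_{t+1}-z_t}-\tfrac12\delta_{t+1}^2\\
&\overset{(ii)}{\le}\eta_t\delta_t\norm{D_t}_{w_{t+1}}\delta_{t+1}-\tfrac12\delta_{t+1}^2
\overset{(iii)}{\le}c^2\norm{D_t}_{w_{t+1}}^2-\tfrac14\delta_{t+1}^2 .
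\end{aligned}
\end{equation}
Step $(i)$ is Lemma~\ref{lem:convex} with the weight $w_{t+1}\ge z_t\vee z_{t+1}$. Step $(ii)$ uses \eqref{eq:cs} and $\norm{z_t-z_{t-1}}_{1/w_{t+1}}\le\delta_t$. Step $(iii)$ uses $\eta_t\delta_t\le c$, from \eqref{eq:size}, and $ab\le a^2+b^2/4$.

Adding \eqref{eq:penalty} and \eqref{eq:move} for all $t\in[k]$ to \eqref{eq:start}, and recalling that $z_{k+1}=u$ and $|w_0|=2$, we obtain
\[
h_k(u)\le2\log N+2-|w_k|-\frac14\sum_{t\in[k]}\delta_t^2+c^2\sum_{t\in[k]}\norm{D_t}_{w_{t+1}}^2 .
\]
Finally, $h_k(u)\ge\ip{Gs_k}{u}-\frac12$, because $\ip{\log w_k}{u}\le0$ and $r(u)\le\frac12$.
\end{proof}

\section{Main results}\label{sec:main}

Lemma~\ref{lem:model} bounds the movement of the model by the mass, and Lemma~\ref{lem:regret} bounds the mass by the movement of the model. Since the mass grows by at most $2$ per iteration, an induction controls both.

\begin{theorem}[Algorithm~\ref{alg:main} guarantee]\label{thm:rate}
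On any $\ell_1$-$\ell_1$ or $\ell_2$-$\ell_1$ game, Algorithm~\ref{alg:main} makes $T$ matvecs and returns $\bar z\in\cZ$ with $\gap(\bar z)\le54L^2/T^{3/2}$.
\end{theorem}
\begin{proof}
The algorithm queries only $z_0,\dots,z_{T-1}\in\cZ$, and $\bar z$ is a convex combination of $z_1,\dots,z_T$. We show by induction that for every $k\in[T]$,
\begin{equation}\label{eq:invariant}
\max_{u\in\cZ}\ip{Gs_k}{u}+|w_k|+\frac14\sum_{t\in[k]}\delta_t^2\le2L .
\end{equation}
The first term is nonnegative by \eqref{eq:gap}, since $s_k$ is a positive multiple of a point of $\cZ$. Hence \eqref{eq:invariant} for $k-1$ implies $|w_{k-1}|\le2L$. When $k=1$, the same bound holds because $|w_0|=2$. It follows that $|w_k\vee u|\le2L+4\le3L$ for every $u\in\cZ$. By Lemmas~\ref{lem:model} and~\ref{lem:regret}, the left side of \eqref{eq:invariant} is then at most $L+9c^2(3L)^2=2L$, which completes the induction.

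Let $\Lambda\defeq\sum_{t\in[T]}\eta_t$. Jensen's inequality for $\eta\mapsto\eta^{-2}$, followed by \eqref{eq:size} and \eqref{eq:invariant}, gives
\begin{equation}\label{eq:jensen}
\frac{T^3}{\Lambda^2}\le\sum_{t\in[T]}\eta_t^{-2}=\frac1{c^2}\Bigl(1+\sum_{t\in[T]}\delta_t^2\Bigr)\le81L(1+8L)\le(27L)^2 .
\end{equation}
By \eqref{eq:gap} and \eqref{eq:invariant}, we conclude that $\gap(\bar z)=\Lambda^{-1}\max_{u\in\cZ}\ip{Gs_T}{u}\le2L\cdot27L/T^{3/2}$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:l1} and~\ref{thm:l2}]
Run Algorithm~\ref{alg:main}, which is deterministic, with $T=\lceil(54L^2/\epsilon)^{2/3}\rceil$, and apply Theorem~\ref{thm:rate}. Here $L=2\log(mn)+4$ for $\ell_1$-$\ell_1$ games and $L=2\log m+4$ for $\ell_2$-$\ell_1$ games.
\end{proof}

\paragraph{Inexact step sizes.}
Equation \eqref{eq:size} need not be solved exactly, since it was used only for $\eta_t\delta_t\le c$ and in \eqref{eq:jensen}. If its left side merely lies in $[c/2,c]$, then Theorem~\ref{thm:rate} holds with $108$ in place of $54$. By the continuity shown in Lemma~\ref{lem:exists}, bisection finds such an $\eta_t$ in finitely many steps, none of which uses a matvec.

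\end{document}
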